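# A Short Convergence Proof for the Papamichail–Adjiman Global Optimization Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papamichail and Adjiman [J. Glob. Optim. **33**, 83–107] established the convergence of a spatial branch and bound algorithm for problems constrained by ordinary differential equations. A short, self-contained proof is given here, under conditions on which their argument also relies: every step can be carried out exactly, the interval extension of the right-hand side is locally Lipschitz, the branching is exhaustive and, for the upper bounds only, the local solver eventually finds feasible points. One exponential barrier shows both that the state bounds are valid and that they shrink to the true trajectory. One pigeonhole argument on the search tree then gives the convergence of the lower and upper bounds. No monotonicity of the relaxations and no general convergence theorem for branch and bound are needed.

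**Key words:** Branch and bound, convergence, differential inequalities, dynamic optimization

## 1. Introduction

Parameter estimation and optimal control lead to optimization problems whose objective and constraints depend on the solution of ordinary differential equations (ODEs). These problems are usually nonconvex, and spatial branch and bound (BB) is the main deterministic tool for solving them globally (Esposito and Floudas, 2000; Papamichail and Adjiman, 2002; Singer and Barton, 2006).

The algorithm of Papamichail and Adjiman (2002) encloses the trajectories by differential inequalities and relaxes the algebraic functions term by term. Its convergence is the main result, Corollary 6.1, of Papamichail and Adjiman (2005), referred to below as [PA]. That proof uses thirteen lemmas and three theorems to show that the bounds improve under partitioning and are consistent. It then invokes Theorem IV.3 of Horst and Tuy (1996).

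The closest later work concerns the bounding step. Scott et al. (2011, 2013) constructed convergent relaxations of ODE solutions, and Schaber et al. (2019) determined orders of convergence for bounds and relaxations based on differential inequalities. To obtain the theorem of [PA] from such results, one still needs an enclosure theorem, an analysis of the algebraic relaxations and a convergence theorem for BB.

In this paper all of these parts are proved directly, in two lemmas and one theorem. The hypotheses are exact execution and the three conditions A1–A3 of Section 3.3, all of which are also used in [PA]. Three observations account for the economy.

- Validity and convergence of the state bounds are lower and upper estimates for the same $2n$ differences, and the same barrier gives both.
- Only the limit of each relaxed term matters. Separation distances are not computed, and the bounds on second-order sensitivities play no role.
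- Applying the pigeonhole principle to an arbitrary subsequence of iterations removes the need to compare the relaxation on a box with that on its parent.

The individual tools are classical. The enclosure property is the theorem of Müller (1927), and the first-crossing argument is the Nagumo–Westphal device presented by Walter (1970). Nested sequences of boxes are central to the theory of Horst and Tuy (1996), and convergence without monotone bounds is known for static interval methods (Ratschek and Rokne, 1988). The contribution is the short complete argument assembled from these ideas.

Sections 2 and 3 describe the problem, the algorithm and the assumptions. The two lemmas are proved in Section 4 and the theorem in Section 5.

## 2. Problem statement

DEFINITION 2.1. A *box* is a product of compact intervals, possibly degenerate. A box $Y$ lies *within $\rho$ of* a point $y$ if $\|y'-y\|_\infty\le\rho$ for all $y'\in Y$. The notation $Y_j\to y$ means that $Y_j$ lies within $\rho_j$ of $y$ for some $\rho_j\to0$. The boxes $Y_j$ need not be nested and need not contain $y$.

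Let $P\subset\mathbb R^r$ be a box and let $t_0,\dots,t_N$ be points of $\mathcal I=[t_0,t_N]$. For each $p\in P$, the system

$$\dot x=f(t,x,p),\qquad x(t_0)=x_0(p)$$

is assumed to have a unique solution $x(\cdot,p):\mathcal I\to\mathbb R^n$. The function $f$ is continuous, and $f$ and $x_0$ are twice continuously differentiable in $(x,p)$. Put

$$z(p)=\big(x(t_0,p),\dots,x(t_N,p),p\big),\qquad \varphi(p)=J(z(p)).$$

The problem is to find

$$J^*=\inf_{p\in F}\varphi(p),\qquad F=\{p\in P:\ g(z(p))\le0\},$$

where $g$ collects all the inequality constraints and $\inf\emptyset=+\infty$. As in [PA], $J$ and each component of $g$ are finite sums of continuous terms. Each term is convex, bilinear, univariate concave, or a general twice continuously differentiable function.

DEFINITION 2.2. Let $h$ be given by an expression made of finitely many continuous operations. Its *natural interval extension* $[h]$ replaces each operation by its range over the intervals of its arguments (Moore, 1966). In $[f](t,Y)$, the time $t$ is kept as a real number.

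*Remark 2.1.* Induction on the expression gives two properties, wherever the extensions are defined:

- (N1) $h(y)\in[h](Y)$ for $y\in Y$, and $[h](\{y\})=\{h(y)\}$.
- (N2) If $Y_j\to y$, then $[h](Y_j)\to h(y)$.

## 3. Global optimization algorithm

### 3.1. FORMULATION OF THE RELAXATION

#### 3.1.1. *State bounds*

Let $R\subseteq P$ be a box. Its state bounds form a box $X_R(t)=[\underline x(t),\overline x(t)]$ whose endpoints are differentiable on $\mathcal I$ and satisfy $X_R(t_0)=[x_0](R)$ and

$$\dot{\underline x}_k=\min\,[f_k](t,X_k^-\times R),\qquad \dot{\overline x}_k=\max\,[f_k](t,X_k^+\times R),\qquad k=1,\dots,n. \tag{1}$$

Here $X_k^-$ and $X_k^+$ are the faces of $X_R(t)$ on which the $k$th coordinate equals $\underline x_k(t)$ and $\overline x_k(t)$, respectively. If (1) has several solutions, any of them may be used. Set

$$Z_R=X_R(t_0)\times\dots\times X_R(t_N)\times R=[a,b].$$

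#### 3.1.2. *Relaxed terms*

For $q=J$ or a component of $g$, the relaxation $\breve q(z,w)$ on $Z_R$ is formed term by term.

1. A convex term is kept.
2. In a bilinear term, the product $z_iz_s$ is replaced by a new variable $w_{is}$ subject to the inequalities of McCormick (1976). These can be written as
$$\begin{aligned} z_iz_s-w_{is}&\le\min\{(z_i-a_i)(z_s-a_s),\ (b_i-z_i)(b_s-z_s)\},\\ w_{is}-z_iz_s&\le\min\{(z_i-a_i)(b_s-z_s),\ (b_i-z_i)(z_s-a_s)\}.\end{aligned}\tag{2}$$
3. A concave term $h(z_i)$ is replaced by its secant over $[a_i,b_i]$, or by $h(a_i)$ if $a_i=b_i$.
4. A general term $h(z)$ is replaced by $h(z)-\sum_i\alpha_i(z_i-a_i)(b_i-z_i)$. Following Adjiman et al. (1998),
$$\alpha_i=\max\Big\{0,\ -\tfrac12\Big(\underline h_{ii}-\sum_{s\ne i}\max\{|\underline h_{is}|,|\overline h_{is}|\}\,\frac{d_s}{d_i}\Big)\Big\},\tag{3}$$
where $([\underline h_{is},\overline h_{is}])=[\nabla^2h](Z_R)$ and $d$ is a fixed positive vector.

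#### 3.1.3. *The relaxed problem*

The lower bound on $R$ is

$$J^\ell(R)=\min\{\breve J(z,w):\ z\in Z_R,\ \ \breve g(z,w)\le0,\ \ (2)\text{ holds}\},\tag{4}$$

with $J^\ell(R)=+\infty$ if (4) is infeasible. Writing $z=(\hat x_0,\dots,\hat x_N,p)$, the algorithm may also include in (4) the constraints

$$-\sum_s\alpha^+_{kis}\,\pi_s(p)\ \le\ \hat x_{ik}-x_k(t_i,p)\ \le\ \sum_s\alpha^-_{kis}\,\pi_s(p).\tag{5}$$

Here $\pi_s(p)\ge0$ is the product of the distances from $p_s$ to the ends of the $s$th edge of $R$. The coefficients $\alpha^\pm_{kis}\ge0$ are computed from bounds on the second-order sensitivities, so as to make (5) convex. Only their sign is used below.

### 3.2. SPATIAL BB ALGORITHM

A tolerance $\epsilon_r\ge0$ is given, and no limit is placed on the number of iterations.

**Step 1: Initialization.** Set $J^u:=+\infty$ and $\mathcal L:=\emptyset$. The only new box is $P$.

**Step 2: Upper bounds.** A local solver is run on each new box $R$, unless this call is skipped. It may return a point $p\in R\cap F$. If $\varphi(p)<J^u$, then $p$ becomes the incumbent and $J^u:=\varphi(p)$.

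**Step 3: Lower bounds.** Solve (4) on each new box, and add the box to $\mathcal L$ if (4) is feasible. Discard from $\mathcal L$ all boxes with $J^\ell(R)>J^u$.

**Step 4: Selection.** If $\mathcal L$ is empty, stop and report infeasibility. Otherwise take out of $\mathcal L$ a box with the least lower bound. At the $m$th visit to this step, denote that box by $R_m$, its lower bound by $J^\ell_m$, the parameter part of its relaxed solution by $\hat p_m$, and the current upper bound by $J^u_m$.

**Step 5: Stopping test.** If $J^u_m-J^\ell_m\le\epsilon_r|J^\ell_m|$, stop and return the incumbent.

**Step 6: Branching.** Split $R_m$ into two boxes, its *children*, whose union is $R_m$. These are the new boxes. Go to Step 2.

The generated boxes are the nodes of a binary tree. A *chain* is an infinite sequence of nodes, each a child of the preceding one.

### 3.3. ASSUMPTIONS

As in the analysis of [PA], the steps are assumed to be executable and exact. In particular, the required interval extensions are defined, system (1) has a solution on $\mathcal I$ for each generated box, and (4) is solved globally. The remaining conditions are as follows.

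**A1 (Lipschitz extension).** For each $p\in P$ there are $L,\eta>0$ with the following property. If $t\in\mathcal I$, $0<\rho\le\eta$ and the box $Y$ lies within $\rho$ of $(x(t,p),p)$, then $[f](t,Y)$ lies within $L\rho$ of $f(t,x(t,p),p)$.

**A2 (Exhaustive branching).** The widths of the boxes in every chain tend to zero.

**A3 (Feasible points; needed for the upper bounds only).** If the boxes of a chain have a feasible point in common, then each of them contains a point that Step 2 returns at some iteration.

*Remark 3.1.* These conditions are not listed in [PA], but each is used there.

- The proof of their Lemma 5.1 bounds the width of $[f](t,Y)$ by a constant times the width of $Y$. Applied to the cube of radius $\rho$ about $(x(t,p),p)$, this gives A1.
- Their Theorem 5.1 treats every decreasing sequence of boxes through limits in which the width tends to zero. This is A2.
- Their requirement (34) needs finite upper bounds on all sufficiently late boxes of a chain. This implies A3.

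*Remark 3.2.* A1 holds if the operations in $f$ are locally Lipschitz on open domains, with arbitrary continuous functions of $t$ allowed as coefficients. Indeed, along a trajectory the arguments of each operation stay in a compact subset of its domain, so each operation turns errors $O(\rho)$ into errors $O(\rho)$. A2 holds, for example, if the edge that is longest relative to $P$ is bisected. A3 holds if the solver returns some feasible point, however poor, in every box that contains one. Kirst et al. (2015) discuss how standard upper bounding procedures can fail under nonconvex constraints.

## 4. Validity and limits of the bounds

LEMMA 4.1. *Assume A1. For every $t\in\mathcal I$:*

*(a) if $p\in R$, then $x(t,p)\in X_R(t)$;*

*(b) if $R_j\to p$, then $X_{R_j}(t)\to x(t,p)$.*

*Proof.* Fix $p\in P$, write $x(t)=x(t,p)$, and take $L,\eta$ from A1. Let

$$\rho(t)=\varepsilon e^{2L(t-t_0)},$$

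with $\varepsilon>0$ so small that $\rho\le\eta$ on $\mathcal I$. Call the $2n$ functions $\overline x_k-x_k$ and $x_k-\underline x_k$ the *gaps* of $R$. Two claims are made.

- (a′) If $p\in R$, every gap stays above $-\rho$.
- (b′) If $R$ and $[x_0](R)$ lie within $\varepsilon/2$ of $p$ and $x_0(p)$, respectively, every gap stays below $\rho$.

Both hold at $t_0$, the first by (N1). Suppose that one of them fails, and let $\tau>t_0$ be the first time at which a gap $u$ meets the barrier in question. Take $u=\overline x_k-x_k$; the lower gaps are treated symmetrically. All quantities below are evaluated at $\tau$. Since the barrier is met for the first time and $\dot\rho=2L\rho$,

$$\dot u\le-2L\rho\ \text{ in case (a′)},\qquad \dot u\ge2L\rho\ \text{ in case (b′)}.\tag{6}$$

In case (a′), all gaps are at least $-\rho$. The coordinatewise projection $y$ of $x$ onto $X_R$ therefore satisfies $\|y-x\|_\infty\le\rho$. Moreover $y\in X_k^+$, because $x_k>\overline x_k$. By (1), (N1) and A1 for the one-point box $\{(y,p)\}$,

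$$\dot u\ge f_k(\tau,y,p)-f_k(\tau,x,p)\ge-L\rho .$$

In case (b′), all gaps are at most $\rho$, so $X_k^+\times R$ lies within $\rho$ of $(x,p)$. By (1) and A1,

$$\dot u=\max\,[f_k](\tau,X_k^+\times R)-f_k(\tau,x,p)\le L\rho .$$

Each conclusion contradicts (6), and the claims follow.

Letting $\varepsilon\to0$ in (a′) gives (a). If $R_j\to p$, then by (N2) the hypothesis of (b′) holds for all large $j$. Hence $X_{R_j}(t)$ eventually lies within $\rho(t)$ of $x(t)$. As $\varepsilon$ is arbitrarily small, (b) follows. □

*Remark 4.1.* For a one-point box $\{p\}$, the trajectory $x(\cdot,p)$ itself solves (1). Part (b) therefore shows that $z(\cdot)$ is continuous. Thus $\varphi$ is continuous and $F$ is closed.

LEMMA 4.2. *Assume A1.*

*(a) If $p\in R\cap F$, then $J^\ell(R)\le\varphi(p)$.*

*(b) If $R_j\to p$ and every $J^\ell(R_j)$ is finite, then $p\in F$ and $J^\ell(R_j)\to\varphi(p)$.*

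*Proof.* (a) By Lemma 4.1(a), the point $z=z(p)$ lies in $Z_R$. With $w_{is}=z_iz_s$, it satisfies (2) and (5), and no relaxed term exceeds the original term. Hence $(z,w)$ is feasible in (4), with value at most $\varphi(p)$.

(b) Put $\bar z=z(p)$, and let $(z^j,w^j)$ solve (4) on $R_j$. By Lemma 4.1(b), $Z_{R_j}\to\bar z$. So $z^j$ and the corners $a,b$ of $Z_{R_j}$ all tend to $\bar z$. Each relaxed term, evaluated at $(z^j,w^j)$, then tends to the original term at $\bar z$:

1. A convex term is continuous.
2. The right-hand sides of (2) tend to zero, so $w^j_{is}\to\bar z_i\bar z_s$.
3. A secant value lies between $h(a_i)$ and $h(b_i)$, and both tend to $h(\bar z_i)$.
4. The coefficients (3) are bounded by (N2), and the products that they multiply tend to zero.

Consequently $g(\bar z)=\lim\breve g(z^j,w^j)\le0$ and $J(\bar z)=\lim J^\ell(R_j)$. □

## 5. Convergence of the spatial BB algorithm

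THEOREM 5.1. *Let the algorithm be executed exactly, as specified in Section 3.3, with $\epsilon_r=0$ and with or without the constraints (5). Assume A1 and A2.*

*(i) If it stops in Step 4, the problem is infeasible. If it stops in Step 5, the incumbent is a global minimizer.*

*(ii) If it does not stop, the problem is feasible, $J^\ell_m\to J^*$, and every accumulation point of $(\hat p_m)$ is a global minimizer.*

*(iii) If it does not stop and A3 also holds, then $J^u_m\to J^*$, and every accumulation point of the incumbents is a global minimizer.*

*Proof.* (i) On entry to Step 4, consider any $p\in F$ with $\varphi(p)\le J^u$. Since $J^u$ never increases, Lemma 4.2(a) shows that no box containing $p$ has been rejected or discarded in Step 3. Since children cover their parent, $p$ lies in a box of $\mathcal L$, whose lower bound is at most $\varphi(p)$.

If $F\ne\emptyset$, such points $p$ exist, because $J^u$ is either $+\infty$ or the value of a feasible point. The infimum of $\varphi$ over them is $J^*$. Thus $\mathcal L\neq\emptyset$ and

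$$J^\ell_m\le J^*\le J^u_m.\tag{7}$$

These inequalities are trivial if $F=\emptyset$. A stop in Step 5 forces equality throughout (7), which proves (i).

(ii) Let $M$ be any infinite set of iterations. Call a node *heavy* if its subtree contains $R_m$ for infinitely many $m\in M$. The root is heavy. Each node is selected at most once, so a heavy node has been split and has a heavy child. Hence there are a chain $Q_1\supseteq Q_2\supseteq\cdots$ and iterations $m_1<m_2<\cdots$ in $M$ such that $R_{m_j}\subseteq Q_j$.

By compactness the boxes $Q_j$ have a common point $\bar p$, and by A2, $Q_j\to\bar p$. Therefore $R_{m_j}\to\bar p$. Lemma 4.2(b) and (7) give $\bar p\in F$ and

$$J^*\le\varphi(\bar p)=\lim_{j\to\infty}J^\ell_{m_j}\le J^*.$$

So $\bar p$ is a global minimizer. Since $M$ was arbitrary, every subsequence of $(J^\ell_m)$ has a further subsequence tending to $J^*$. Hence $J^\ell_m\to J^*$. If $M$ is chosen so that $\hat p_m$ converges along $M$, the limit is $\bar p$, because $\hat p_{m_j}\in Q_j$.

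(iii) The feasible point $\bar p$ belongs to every $Q_j$. By A3, each $Q_j$ contains a point $p_j$ returned in Step 2. The sequence $(J^u_m)$ is nonincreasing, so (7) and the continuity of $\varphi$ give

$$J^*\le\lim_{m\to\infty}J^u_m\le\varphi(p_j)\longrightarrow\varphi(\bar p)=J^*\qquad(j\to\infty).$$

The incumbents lie in the closed set $F$ and have the values $J^u_m$. Their accumulation points are therefore global minimizers. □

*Remark 5.1.* The proofs of (ii) and (iii) do not use the value of $\epsilon_r$. Under A1–A3, the algorithm therefore stops after finitely many iterations whenever $\epsilon_r>0$ and $J^*\ne0$.

*Remark 5.2.* A1 cannot be omitted, even for smooth $f$, because $[f]$ depends on how $f$ is written. Take $\mathcal I=P=[0,1]$, $x_0(p)=(p,p)$ and $J=x_1(1,p)$, with no constraints $g$ and without (5). Write $f\equiv0$ as

$$f_1=x_2^{1/3}-x_2^{1/3},\qquad f_2=x_1^{1/3}-x_1^{1/3}.$$

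On $R=[0,\delta]$ with $0<\delta\le1$, both state intervals remain centred at $\delta/2$. Their smaller radius $\sigma\ge\delta/2$ satisfies $\dot\sigma\ge\sigma^{1/3}$ almost everywhere. Hence

$$J^\ell(R)\le\tfrac12-(\tfrac23)^{3/2}<-0.04.$$

Under bisection the list always contains such a box, so the lower bounds do not tend to $J^*=0$.

## 6. Conclusions

The convergence theorem of Papamichail and Adjiman (2005) has been derived from two lemmas, for exact execution with a Lipschitz interval extension, exhaustive branching and, for the upper bounds, a solver that eventually finds feasible points. The argument gives no order of convergence, and it neither uses nor establishes monotonicity of the lower bounds. It applies unchanged if (5) is replaced by any other constraints that hold at the exact points $(z(p),w)$ of Lemma 4.2(a), provided that the relaxed problem is still solved globally.

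## References

Adjiman, C.S., Dallwig, S., Floudas, C.A. and Neumaier, A. (1998), A global optimization method, αBB, for general twice-differentiable constrained NLPs–I. Theoretical advances, *Computers and Chemical Engineering* 22, 1137–1158.

Esposito, W.R. and Floudas, C.A. (2000), Deterministic global optimization in nonlinear optimal control problems, *Journal of Global Optimization* 17, 97–126.

Horst, R. and Tuy, H. (1996), *Global Optimization: Deterministic Approaches*, third edition, Springer, Berlin.

Kirst, P., Stein, O. and Steuermann, P. (2015), Deterministic upper bounds for spatial branch-and-bound methods in global minimization with nonconvex constraints, *TOP* 23, 591–616.

McCormick, G.P. (1976), Computability of global solutions to factorable nonconvex programs: Part I – Convex underestimating problems, *Mathematical Programming* 10, 147–175.

Moore, R.E. (1966), *Interval Analysis*, Prentice-Hall, Englewood Cliffs, NJ.

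Müller, M. (1927), Über das Fundamentaltheorem in der Theorie der gewöhnlichen Differentialgleichungen, *Mathematische Zeitschrift* 26, 619–645.

Papamichail, I. and Adjiman, C.S. (2002), A rigorous global optimization algorithm for problems with ordinary differential equations, *Journal of Global Optimization* 24, 1–33.

Papamichail, I. and Adjiman, C.S. (2005), Proof of convergence for a global optimization algorithm for problems with ordinary differential equations, *Journal of Global Optimization* 33, 83–107.

Ratschek, H. and Rokne, J. (1988), *New Computer Methods for Global Optimization*, Ellis Horwood, Chichester.

Schaber, S.D., Scott, J.K. and Barton, P.I. (2019), Convergence-order analysis for differential-inequalities-based bounds and relaxations of the solutions of ODEs, *Journal of Global Optimization* 73, 113–151.

Scott, J.K., Chachuat, B. and Barton, P.I. (2013), Nonlinear convex and concave relaxations for the solutions of parametric ODEs, *Optimal Control Applications and Methods* 34, 145–163.

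Scott, J.K., Stuber, M.D. and Barton, P.I. (2011), Generalized McCormick relaxations, *Journal of Global Optimization* 51, 569–606.

Singer, A.B. and Barton, P.I. (2006), Global optimization with nonlinear ordinary differential equations, *Journal of Global Optimization* 34, 159–190.

Walter, W. (1970), *Differential and Integral Inequalities*, Springer, Berlin.
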